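# The Price of Strong Insensitivity in Loss Systems Under $d$-Probe Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ loss servers of capacity $C$, with load $\lambda$ per server, when each job is routed using only the occupancies of $d$ uniformly sampled servers. Vasantam, Mukhopadhyay and Mazumdar showed that, under power-of-$d$ routing, the occupancy distribution at the mean-field fixed point depends on the service time distribution only through its mean. We call a policy *strongly insensitive* if, for phase-type service times, the joint stationary law of all $N$ occupancies has this property in total variation as $N\to\infty$. We show that power-of-$d$ routing is not strongly insensitive for any $d\ge2$, $C\ge2$ and $\lambda>0$.

We then determine what strong insensitivity costs among *regular* policies, those whose stationary empirical distribution under exponential service lies within $O(N^{-1/2})$ of a point. Every policy is regular if $\lambda<1/(2d)$. Let $B$ be the blocking probability in the limit $N\to\infty$. For fixed $\lambda$ and $C\to\infty$, power-of-$d$ routing has $\log(1/B)=\Theta(d^C)$. For regular, strongly insensitive policies and $d\ge3$, the optimal order is $\Theta(\beta_d^C)$, where $\beta_d=(d+\sqrt{d^2-4})/2$. For $d=2$ it is $\Theta(C\log C)$, the order achieved by random routing.

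**AMS Classification:** Primary 60K25; Secondary 60K35, 60F05.

## 1 Introduction

We consider $N$ parallel servers, each of which holds up to $C$ jobs and has no waiting room. A dispatcher receives a Poisson stream of jobs with rate $N\lambda$ and mean length one. For each job it probes $d$ servers at random, and the job either starts at one of them or is lost. The model describes the placement of virtual machines in data centres, where polling every server is costly and the distribution of job lengths is rarely known.

A routing policy should therefore have low blocking, and it should be insensitive to the service time distribution. The power-of-$d$ policy SQ($d$), which picks the least occupied probe, appears to do both. Its limiting blocking probability is doubly exponentially small in $C$. Vasantam, Mukhopadhyay and Mazumdar [15] proved that its mean-field equation (MFE) has a unique fixed point, and that the occupancy distribution at this point is insensitive.

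The fixed point describes one server. Classical insensitivity theorems concern the joint law of the whole system. We ask whether the result of [15] can be improved to a statement of that kind, at least as $N\to\infty$. For SQ($d$) it cannot. For other policies it can, but only at a cost in blocking, and we find the order of that cost.

### 1.1 Related literature

The doubly exponential gain from $d$ choices was found in [1, 11, 16]. Loss systems under SQ($d$) with exponential service were analysed in [12, 18]. Insensitivity of the limiting one-server law was derived for processor sharing in [4], under an independence ansatz, and at the level of the fixed point for loss systems in [15]. Vasantam and Mazumdar [14] proved a stationary central limit theorem for the loss model. Their service times are exponential, and the sensitivity they study is to the arrival rate.

Exactly insensitive routing rests on partial balance [17]. Bonald, Jonckheere and Proutière [3] identified the optimal balanced policy, and Jonckheere and Prabhu [10] obtained its large-$N$ asymptotics. That policy uses the state of every server. Jonckheere [9] showed that, with infinite buffers and no blocking, the best insensitive policy is static. This is the closest earlier trade-off between insensitivity and efficiency that we know. It concerns exact insensitivity at fixed $N$ and places no limit on the number of probes.

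We use three known ideas. Our symmetry condition is a version, at a single point, of the balance property of [3, 17] and of the locally Gibbs property of [6]. Passing from weak convergence to total variation through a smoothness estimate is a method used in [2, 13]. Our global stability proof uses a clan of ancestors, as in [8].

### 1.2 Contributions and organization of the paper

We show that a regular policy can be strongly insensitive only if a certain $C\times C$ matrix, computed at its fixed point, is symmetric. The condition is also sufficient when the fixed point is globally attracting for all phase-type service times. SQ($d$) violates it whenever $C\geq 2$.

From this condition we derive a lower bound on blocking, and for $d\ge3$ we construct policies that match it. For fixed $d$ and $\lambda$, and $C\to\infty$, the results are as follows.

| Policies | Best order of $\log(1/B)$ |
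|---|---|
| SQ($d$) | $d^C$ |
| Regular and strongly insensitive, $d\ge3$ | $\beta_d^C$, where $\beta_d=\frac{d+\sqrt{d^2-4}}2$ |
| Regular and strongly insensitive, $d=2$ | $C\log C$ |

Thus with two probes the doubly exponential gain is lost. For $d\ge3$ we have $d-1<\beta_d<d$; for example, $\beta_3=2.618\ldots$. So, for large $C$, one extra probe gives strong insensitivity together with lower blocking than SQ($d$).

Sections 2 and 3 describe the model and its dynamics, and Section 4 states the results. Section 5 treats the stationary fluctuations. Section 6 proves the symmetry criterion and Section 7 the lower bound. Sections 8 and 9 give the construction, and Section 10 concludes.

## 2 System model and the routing policies

Fix $d\ge2$ and $\lambda>0$. Service times are i.i.d. with a phase-type distribution $G$ of mean one. The occupancy of a server is the number of jobs it holds.

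**Definition 2.1.** A *$d$-probe policy* is a function $\varphi(n;m_2,\dots,m_d)\ge0$ on $\{0,\dots,C\}^d$, symmetric in its last $d-1$ arguments, such that $\varphi(C;\cdot)=0$ and
$$b(n_1,\dots,n_d):=1-\sum_{k=1}^d\varphi\big(n_k;(n_j)_{j\ne k}\big)\ge0 .$$
At each arrival, $d$ servers are drawn independently and uniformly. If their occupancies are $n_1,\dots,n_d$, the job joins probe $k$ with probability $\varphi(n_k;(n_j)_{j\ne k})$. It is blocked with probability $b(n_1,\dots,n_d)$.

The function $\varphi$ may depend on $d$, $\lambda$ and $C$, but not on $N$ or $G$. A policy may block a job even when a probe has room. The symmetry is no restriction, since the probes can be permuted at random. SQ($d$) chooses uniformly among the probes of least occupancy. Random routing is $\varphi(n;\cdot)=\mathbf 1_{\{n<C\}}/d$.

The empty state can be reached from every state, so the system has a unique stationary law. Let $\Pi_N^G$ be the stationary joint law of the $N$ occupancies, and let $p^N$ be their empirical distribution.

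**Definition 2.2.** A policy is *regular*, with limit $p$, if $\sqrt N(p^N-p)$ is tight when service times are exponential.

The blocking probability of a regular policy under exponential service converges to
$$B=\mathbb E\,b(M_1,\dots,M_d),$$
where, throughout, $M,M_1,M_2,\dots$ are independent with law $p$.

**Definition 2.3.** A policy is *strongly insensitive* if $\|\Pi_N^G-\Pi_N^{\exp}\|_{TV}\to0$ as $N\to\infty$, for every phase-type $G$ of mean one.

For a regular, strongly insensitive policy, $B$ is the limiting blocking probability for every such $G$.

## 3 State descriptor and system dynamics

For a distribution $p$ on $\{0,\dots,C\}$, let $R_n=\sum_{j\ge n}p_j$, and define
$$\varphi_n=\mathbb E\,\varphi(n;M_2,\dots,M_d),\qquad F(n,m)=\mathbb E\,\varphi(n;m,M_3,\dots,M_d).$$
Put $\lambda_n(p)=d\lambda\varphi_n\le d\lambda$. Conditioning on the first probe gives
$$\varphi_m+(d-1)\sum_n p_nF(n,m)=1-\mathbb E\,b(m,M_2,\dots,M_d).\tag{1}$$

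Take a representation of $G$ in which every phase can be reached. Let $\theta_i>0$ be the mean time that a job spends in phase $i$, so that $\sum_i\theta_i=1$. The state of a server is the vector $u=(u_i)$ of its numbers of jobs in each phase, and its occupancy is $|u|\le C$.

Let $\mathcal L_\alpha$ be the generator of one server that receives jobs at rate $\alpha_n$ when its occupancy is $n<C$. Its stationary law has the classical product form [5]
$$\pi_\alpha(u)\ \propto\ \prod_{j<|u|}\alpha_j\ \prod_i\frac{\theta_i^{u_i}}{u_i!}.\tag{2}$$

Let $x^N$ be the empirical distribution of the server states. A server moves from $u$ to $u'$ at rate $\mathcal L_{\lambda(p^N)}(u,u')$, where $\lambda(p)=(\lambda_n(p))_{n<C}$. Hence $x^N$ is a density-dependent Markov chain with polynomial rates.

## 4 Mean-field model and main results

The MFE is the finite system
$$\dot x=x\,\mathcal L_{\lambda(p(x))},\tag{3}$$
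where $p(x)$ is the occupancy distribution under $x$. By (2), its fixed points are the laws $\pi=\pi_{\lambda(p)}$ for which
$$\lambda_n(p)\,p_n=(n+1)\,p_{n+1},\qquad 0\le n<C.\tag{4}$$
These equations do not involve $G$, which is the insensitivity found in [15]. Every solution has $p_0\ge e^{-d\lambda}$.

The limit $p$ of a regular policy satisfies (4), because the stationary drift of $p^N$ has mean zero. Let $C'$ be the least $n$ with $\lambda_n(p)=0$. Then $p$ has support $\{0,\dots,C'\}$, and $\varphi(C';\cdot)$ vanishes on $\{0,\dots,C'\}^{d-1}$. So no occupancy exceeds $C'$ in stationarity, for any $N$ and $G$. If $C'=0$ then $B=1$. Otherwise we replace $C$ by $C'$, and may therefore assume that $p$ has full support.

For a solution $p$ of (4) with full support, define
$$\kappa(n,m)=\frac{F(n,m)}{\varphi_n}\quad(n<C),\qquad H(n,m)=\kappa(n,m+1)-\kappa(n,m)\quad(n,m<C).$$
Note that $\mathbb E\,\kappa(n,M)=1$.

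**Lemma 4.1.** *SQ($d$) is regular for every $\lambda$. If $\lambda<1/(2d)$, every $d$-probe policy is regular.*

For $s>1$, let $G_s$ be exponential with rate $s$ with probability $s^{-2}$, and otherwise exponential with rate $s_1=(1-s^{-2})/(1-s^{-3})$. It has mean one.

**Theorem 4.1.** *Let $p$ be a solution of (4) with full support.*

*(a) Suppose the policy is regular with limit $p$, and $H$ is not symmetric. Then for all sufficiently large $s$,*
$$\liminf_{N\to\infty}\|\Pi_N^{G_s}-\Pi_N^{\exp}\|_{TV}>0 .$$

*(b) Suppose $H$ is symmetric and, for every phase-type $G$, all solutions of (3) converge to $\pi_{\lambda(p)}$. Suppose also that the policy is regular, or that*
$$(d-1)\sum_{n,m<C}|H(n,m)|\sqrt{R_{n+1}R_{m+1}}<1.\tag{5}$$
*Then the policy is regular and strongly insensitive.*

**Corollary 4.1.** *SQ($d$) is not strongly insensitive for any $d\ge2$, $C\ge2$ and $\lambda>0$.*

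**Proof.** SQ($d$) is regular, and its limit has full support by (4). We have $F(0,1)=F(0,2)$ and $F(1,0)=0<F(1,1)$. Hence $H(0,1)=0<H(1,0)$. ∎

We now state the two main results.

**Theorem 4.2.** *For every $d\ge2$ and $\lambda>0$ there is $c<\infty$ such that, for every $C\ge1$, every regular, strongly insensitive $d$-probe policy satisfies*
$$B\ge\exp(-c\,\beta_d^{\,C})\quad\text{if }d\ge3,\qquad B\ge\exp(-4C\log C-cC)\quad\text{if }d=2 .$$

**Theorem 4.3.** *For every $d\ge3$ and $\lambda>0$ there are $c'>0$ and $C_0$ such that, for every $C\ge C_0$, some regular, strongly insensitive $d$-probe policy satisfies*
$$B\le\exp(-c'\beta_d^{\,C}).$$
*This policy blocks a job only when all probes are full. The fixed point of its MFE is globally asymptotically stable for every phase-type $G$.*

**Remark 4.1.** Under random routing the servers are independent Erlang systems. That policy is regular and exactly insensitive, and it has $\log(1/B)=C\log C+O(C)$. So the order in Theorem 4.2 is also attained when $d=2$.

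**Remark 4.2.** For SQ($d$), summing (4) gives $\lambda(R_{n-1}^d-R_C^d)=\sum_{j\ge n}jp_j$. Therefore
$$nR_n\le\lambda R_{n-1}^d\le\big(n+(d+1)\lambda\big)R_n .$$
Since $B=R_C^d$, this yields the familiar order $\log(1/B)=\Theta(d^C)$.

## 5 Preliminary results

Let $\pi$ be a fixed point of (3), let $\mathcal J$ be the Jacobian of (3) at $\pi$ on vectors of sum zero, and put $Y^N=\sqrt N(x^N-\pi)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

We use two theorems of Kurtz for density-dependent chains with finitely many jump directions and smooth rates [7, Chapter 11, Theorems 2.1 and 2.3].

- If $x^N(0)$ converges, then $x^N$ converges on bounded time intervals to the corresponding solution of (3).
- If $Y^N(0)\to y$, then $Y^N(t)$ converges in law to a Gaussian vector with mean $e^{t\mathcal J}y$ and covariance $W_t=\int_0^te^{r\mathcal J}\Gamma e^{r\mathcal J^T}dr$. Here $\Gamma$ is the covariance rate of the jumps at $\pi$.

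From now on $x^N$ and $Y^N$ are stationary.

**Lemma 5.1.** *Suppose the drift of $Y^N$ equals $A_0Y^N+\xi^N$, where $A_0$ is Hurwitz and $|\xi^N|\le c|Y^N|$. Suppose that for each $\eta>0$ there is $a<\infty$ with*
$$\limsup_N\mathbb P\big(|\xi^N|>a+\eta|Y^N|\big)\le\eta .$$
*Then $Y^N$ is tight. The same statement holds along subsequences. In particular, $Y^N$ is tight if $\mathcal J$ is Hurwitz and all solutions of (3) converge to $\pi$.*

**Proof.** Let $Z$ be the positive definite solution of $A_0^TZ+ZA_0=-I$, and put $f(y)=\log(\rho^2+\langle y,Zy\rangle)$. The Hessian of $f$ is $O(\rho^{-2})$. The jumps of $Y^N$ have size $O(N^{-1/2})$ and total rate $O(N)$. Stationarity therefore gives
$$\mathbb E\,\frac{|Y^N|^2-2\langle ZY^N,\xi^N\rangle}{\rho^2+\langle Y^N,ZY^N\rangle}=O(\rho^{-2}).$$
For large $N$, the term containing $\xi^N$ is $O(\eta+a/\rho)$. Hence $\limsup_N\mathbb P(|Y^N|>\rho)=O(\eta+a/\rho+\rho^{-2})$. Let $\rho\to\infty$ and then $\eta\to0$.

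For the last assertion, every weak limit of the laws of $x^N$ is invariant under (3). So $x^N\to\pi$ in probability. Take $A_0=\mathcal J$, for which $|\xi^N|\le c|x^N-\pi|\,|Y^N|$. ∎

**Proof of Lemma 4.1.** With exponential service, (3) reads
$$\dot R_n=\lambda_{n-1}(p)\,p_{n-1}-n(R_n-R_{n+1}),\qquad 1\le n\le C.$$
For two solutions, let $\ell=\sum_{n=1}^C|R_n-\tilde R_n|$. The departure terms contribute at most $-\ell$ to the upper right derivative of $\ell$.

For SQ($d$), the arrival terms are $\lambda(R_{n-1}^d-R_n^d)$. Their contribution is at most
$$\lambda\sum_{n=1}^C\big(|R_{n-1}^d-\tilde R_{n-1}^d|-|R_n^d-\tilde R_n^d|\big)\le0 .$$
For any policy, the arrival terms contribute at most $\lambda\|p^{\otimes d}-\tilde p^{\otimes d}\|_1\le2d\lambda\ell$.

In both cases of the lemma the flow is thus an exponential contraction. It has a globally attracting fixed point with Hurwitz Jacobian, and Lemma 5.1 applies. (For SQ($d$), see also [14].) ∎

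In the rest of this section, $p$ has full support, so $\pi>0$. We identify a vector of sum zero with its density with respect to $\pi$. These densities form the space $\mathcal H$ of functions of mean zero in $L^2(\pi)$, and transposes refer to its inner product.

Let $P$ be conditional expectation given the occupancy, and let $\mathcal E=P\mathcal H$. This is the mean-zero subspace of $L^2(p)$, so it does not depend on $G$. Put
$$D=-\mathcal L_{\lambda(p)}^T,\qquad r_n(y)=\sum_{|u|>n}\pi(u)y(u).$$

**Lemma 5.2.** *On $\mathcal H$, the operator $\Gamma$ equals $D+D^T$ and is positive definite. Moreover $\mathcal J=-D(I-K)$, where $K=PKP$ is given by*
$$\langle y',Ky\rangle=(d-1)\sum_{n,m<C}H(n,m)\,r_n(y')\,r_m(y).\tag{6}$$
*In particular, $K$ is symmetric if and only if $H$ is, and its restriction to $\mathcal E$ does not depend on $G$.*

**Proof.** Write $\mathcal L=\mathcal L_{\lambda(p)}$. We have
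$$\langle f,\Gamma f\rangle=\sum_{u\ne u'}\pi(u)\mathcal L(u,u')\big(f(u')-f(u)\big)^2=2\langle f,Df\rangle .$$
This is positive for $f\ne0$ because $\mathcal L$ is irreducible.

Perturb $\pi$ in the direction $\pi y$, and write $\delta$ for first-order changes. Summation by parts gives
$$\delta\log\lambda_n=(d-1)\sum_m\kappa(n,m)\,\delta p_m=(d-1)\sum_{m<C}H(n,m)\,r_m(y).$$
Let $Ky$ be the function $u\mapsto\sum_{n<|u|}\delta\log\lambda_n$, centred under $\pi$. It satisfies (6).

By (2), the law $\pi_{\lambda(p)}$ changes by $\pi Ky$. Differentiating the identity $\pi_\alpha\mathcal L_\alpha=0$ gives $\pi\,\delta\mathcal L=-(\pi Ky)\mathcal L$. The right side of (3) therefore changes by $(\pi(y-Ky))\mathcal L$, whose density is $-D(I-K)y$.

Finally, $(r_n(y))_{n<C}$ ranges over all of $\mathbb R^C$, which gives the statement about symmetry. ∎

**Lemma 5.3.** *If $Y^N$ is tight along a subsequence, then $\mathcal J$ is Hurwitz. Along that subsequence, $Y^N$ converges to a centred Gaussian vector. Its covariance $W$ is positive definite and is the unique solution of*
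$$D(I-K)W+W(I-K)^TD^T=D+D^T.\tag{7}$$

**Proof.** By Kurtz's second theorem, any limit point $Y$ has the law of $e^{t\mathcal J}Y$ plus an independent centred Gaussian vector of covariance $W_t$. Hence
$$|\mathbb E\,e^{i\langle f,Y\rangle}|\le e^{-\langle f,W_tf\rangle/2}\quad\text{for all }t.$$
The left side is bounded away from zero for small $f$, so $W_t$ is bounded in $t$. Since $\Gamma$ is positive definite, $\mathcal J$ is Hurwitz. Now let $t\to\infty$. ∎

**Lemma 5.4.** *Suppose that $Y^N$ is tight both for $G$ and for exponential service, and that $\sqrt N(p^N-p)$ has the same limit law in the two cases. Then $\|\Pi_N^G-\Pi_N^{\exp}\|_{TV}\to0$.*

**Proof.** In either case, let $\mu$ be the law of $Nx^N$, and let $q_e(z)$ be the rate of the jump $z\to z+e$. Extend both by zero outside the state space. Stationarity, applied to $\log\mu$ on its support, gives
$$\sum_{z,e}q_e(z)\,\mu(z)\log\frac{\mu(z)}{\mu(z+e)}=0 .$$
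Since $a\log(a/a')\ge(\sqrt a-\sqrt{a'})^2+a-a'$, it follows that
$$\sum_{z,e}q_e(z)\Big(\sqrt{\mu(z)}-\sqrt{\mu(z+e)}\Big)^2\le\sum_{z,e}\mu(z)\big(q_e(z-e)-q_e(z)\big)\le c .$$
The last bound holds because, on the state space, $q_e(z)$ is $N$ times a fixed polynomial in $z/N$.

When $z/N$ lies in a small fixed neighbourhood of $\pi$, every jump allowed by $\mathcal L_{\lambda(p)}$ has rate of order $N$. By the Cauchy–Schwarz inequality, the sum of $|\mu(z+e)-\mu(z)|$ over this neighbourhood is $O(N^{-1/2})$.

By irreducibility, every integer vector $v$ of sum zero is a sum of $O(|v|)$ such jumps. Since $x^N\to\pi$ in probability, for each $\delta\in(0,1)$ we obtain
$$\sup_{|v|\le\delta\sqrt N}\ \sum_z|\mu(z+v)-\mu(z)|=O(\delta)+o(1).$$
The same estimate follows for the law of $Np^N$, which we regard as a law on $\mathbb Z^C$.

Partition $\mathbb Z^C$ into cubes of side $\lfloor\delta\sqrt N\rfloor$, with a corner at $\lfloor Np\rfloor$. Averaging the law of $Np^N$ over each cube changes it by $O(\delta)+o(1)$ in total variation. By Lemma 5.3, the masses of the cubes have the same limits in the two cases, and by Scheffé's lemma they converge in $\ell^1$. Letting $\delta\to0$ shows that the distance between the two laws of $p^N$ tends to zero.

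Given $p^N$, the occupancies are arranged uniformly among the servers. So that distance equals $\|\Pi_N^G-\Pi_N^{\exp}\|_{TV}$. ∎

## 6 Insensitivity

**Proof of Theorem 4.1(b).** The operator $K$ is symmetric. We first show that $I-K$ is positive definite on $\mathcal E$.

If (5) holds, then $\|K\|<1$, by (6) and the bound $|r_n(y)|\le\|y\|\sqrt{R_{n+1}}$. If instead the policy is regular, apply Lemma 5.3 with exponential service. Then $I-K$ is invertible. Its inverse solves (7), and is therefore positive definite.

Since $K=PKP$, the operator $W=(I-K)^{-1}$ is positive definite on $\mathcal H$ for every $G$. It solves (7), so $\mathcal J$ is Hurwitz by Lyapunov's theorem. By Lemmas 5.1 and 5.3, $\sqrt N(p^N-p)$ has a centred Gaussian limit with covariance $(I-K|_{\mathcal E})^{-1}$. This does not depend on $G$, and Lemma 5.4 applies. ∎

**Proof of Theorem 4.1(a).** We show that a small load of very short jobs changes the covariance of the occupancies.

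*Step 1: exponential service.* Here $\mathcal H=\mathcal E$, and $D$ is a symmetric positive definite operator $\Delta$. Let $W^{\exp}$ be the covariance given by Lemma 5.3. On $\mathcal E$, put
$$A=\Delta^{1/2}(I-K)\Delta^{1/2},\qquad V=\Delta^{-1/2}W^{\exp}\Delta^{-1/2},\qquad Q=I-AV .$$
Equation (7) says that $Q^T=-Q$. Since $A$ is not symmetric, $Q\ne0$. Using $A^T=V^{-1}(I+Q)$, we obtain
$$\operatorname{tr}(QA^T)=-\operatorname{tr}(QV^{-1}Q^T)<0.\tag{8}$$

*Step 2: the generator for $G_s$.* Let $u_2$ count the jobs of rate $s$, and put $\theta=s^{-3}$. The one-server chain is reversible, so $D=-\mathcal L_{\lambda(p)}$ is symmetric. Given $|u|=n$, the variable $u_2$ is binomial with parameters $n$ and $\theta$. For $f\in\mathcal E$, we have $PDf=\Delta f$ and
$$(I-P)Df=(s-s_1)(u_2-\theta n)\big(f(n)-f(n-1)\big).$$
The squared norm of this function is $\varepsilon^2\langle f,\Delta f\rangle$, where
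$$\varepsilon=(s-s_1)\sqrt{\theta(1-\theta)}\in(0,1).$$
Decompose $\mathcal H=\mathcal E\oplus\mathcal E^\perp$, and let $\Sigma=\operatorname{diag}(\Delta^{-1/2},I)$. Then
$$\Sigma D\Sigma=\begin{pmatrix}I&\varepsilon J^T\\ \varepsilon J&\Lambda\end{pmatrix},$$
where $\Lambda$ is symmetric and $J$ is an isometry. The range of $J$ consists of functions of the form $(u_2-\theta n)g(n)$.

We claim that, for large $s$,
$$\Lambda\ge\tfrac s2I,\qquad s\Lambda^{-1}J=J+o(1).\tag{9}$$
Here and below, errors are in operator norm as $s\to\infty$.

In the orthonormal basis of normalized indicators, an off-diagonal entry of $D$ is minus the geometric mean of two opposite transition rates. All such entries are bounded. Hence $D=s\mathcal N+O(1)$, where $\mathcal N$ is multiplication by $u_2$.

As $\theta\to0$, the binomial law shows that $P$, acting on $L^2(\pi)$, differs by $o(1)$ from multiplication by $\mathbf 1_{\{u_2=0\}}$. It also shows that $\mathbf 1_{\{u_2\ne1\}}J=o(1)$. The first fact gives $\Lambda\ge(1-o(1))sI$. The second gives $\Lambda J/s=J+o(1)$. Together they prove (9).

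*Step 3: comparison of covariances.* Suppose the distance in (a) tends to zero along a subsequence. Along it, $PY^N$ under $G_s$ has the same Gaussian limit as under exponential service.

The drift of $Y^N$ is $-DY^N+\xi^N$ with $|\xi^N|\le c|PY^N|$, because the arrival rates depend only on the occupancies. By Lemma 5.1, $Y^N$ is tight along the subsequence. By Lemma 5.3, equation (7) has a symmetric solution of the form
$$\Sigma W\Sigma=\begin{pmatrix}V&U^T\\ U&I+X\end{pmatrix}.$$
Equation (7) now says that
$$\begin{pmatrix}I&\varepsilon J^T\\ \varepsilon J&\Lambda\end{pmatrix}\begin{pmatrix}-Q&AU^T\\ U&X\end{pmatrix}$$
is antisymmetric. Its blocks give
$$\operatorname{tr}(J^TU)=0,\tag{10}$$
$$\Lambda U=\varepsilon JQ-UA^T-\varepsilon XJ,\tag{11}$$
$$\Lambda X+X\Lambda=-\varepsilon\big(JAU^T+UA^TJ^T\big).\tag{12}$$

The matrices $A$ and $Q$ do not depend on $s$. By (9) and (12), $\|X\|\le2\varepsilon\|A\|\|U\|/s$. Then (11) gives $\|U\|=O(\varepsilon/s)$, so $\|X\|=O(\varepsilon^2/s^2)$. Using (9) and (11) again,
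$$U=\frac\varepsilon s\big(JQ+o(1)\big).$$
Multiply (11) by $J^T\Lambda^{-1}$ and take the trace. The first term on the right contributes zero, because $J^T\Lambda^{-1}J$ is symmetric and $Q$ is antisymmetric. Thus
$$\operatorname{tr}(J^TU)=-\frac{\varepsilon}{s^2}\Big(\operatorname{tr}(QA^T)+o(1)\Big).$$
By (8), this contradicts (10) for all large $s$. ∎

## 7 Lower bound on the blocking probability

We prove Theorem 4.2. Its bounds decrease with $C$, so we may assume that $p$ has full support. By Theorem 4.1(a), $H$ is symmetric.

**Proof of Theorem 4.2 for $d\ge3$.** Let $n_*\le C$ be the least $n$ with $b(n,\dots,n)\ge1/2$. Then $B\ge p_{n_*}^d/2$. For $n<n_*$ we have $\varphi(n;n,\dots,n)>1/(2d)$, and hence
$$F(n,n)\ge\frac{p_n^{d-2}}{2d}.$$

Put $\zeta_n=1/p_0+\sum_{m<n}1/\varphi_m$. We have $\kappa(n,0)\le1/p_0$ and $H(m,n)\le1/\varphi_m$. By symmetry of $H$,
$$\frac{F(n,n)}{\varphi_n}=\kappa(n,0)+\sum_{m<n}H(n,m)=\kappa(n,0)+\sum_{m<n}H(m,n)\le\zeta_n .$$
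For $n<n_*$, the last two displays and (4) give
$$\zeta_{n+1}\le(2d+1)\,p_n^{-(d-2)}\zeta_n,\qquad \frac1{p_{n+1}}\le\frac{(n+1)\,\zeta_{n+1}}{d\lambda\,p_n}.$$
So the vector $v_n=(\log\zeta_n,\ \log(1/p_n))^T$ satisfies, coordinatewise,
$$v_{n+1}\le\begin{pmatrix}1&d-2\\1&d-1\end{pmatrix}v_n+O\big(\log(n+2)\big).$$
Both coordinates of $v_0$ are at most $d\lambda$.

The matrix is nonnegative, with trace $d$ and determinant $1$. Its eigenvalues are $\beta_d>1$ and $1/\beta_d$. Therefore $v_n=O(\beta_d^{\,n})$ for $n\le n_*$, with a constant that depends only on $d$ and $\lambda$. The bound on $B$ follows. ∎

**Proof of Theorem 4.2 for $d=2$.** Here $F(n,m)=\varphi(n;m)$ and $\varphi(m;n)=1-b(n,m)-\varphi(n;m)$. For $n,m<C$, the identity $H(n,m)=H(m,n)$ becomes
$$(\lambda_n+\lambda_m)\varphi(n;m)=\lambda_n\varphi(n+1;m)+\lambda_m\varphi(n;m+1)+\lambda_n\big(b(n+1,m)-b(n,m)\big).$$
Consequently,
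$$\varphi(n;m)\ge\frac{\lambda_n\varphi(n+1;m)+\lambda_m\varphi(n;m+1)}{\lambda_n+\lambda_m}-b(n,m).\tag{13}$$

Put $\eta=1/100$. Let $k\ge-1$ be the largest index with $\sum_{0\le n,m\le k}b(n,m)\le\eta$. Since $b(C,C)=1$, we have $k<C$, and
$$B\ge\eta\min_{n\le k+1}p_n^2.\tag{14}$$
If $k=-1$ we are done. Otherwise let $\tau_n=1/\lambda_n$, and let $j$ maximize $\tau_n$ over $n\le k$.

For $n\le j$, run two independent pure birth chains with rates $(\lambda_i)$, a leader from $n$ and a follower from $0$. Stop when they meet or when the leader reaches $k+1$. Each pair of states is visited at most once, and $\varphi(i;i)\ge(1-\eta)/2$ for $i\le k$. Iterating (13) therefore gives
$$\varphi(n;0)\ge\frac{1-\eta}2\,\mathbb P(\text{the chains meet})-\eta .$$

The chains meet if the following two independent events both occur.

- The follower spends no more time than the leader on the levels $n,\dots,j-1$. This has probability at least $1/2$.
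- The follower spends less time on the levels $0,\dots,n-1$ than the leader spends on level $j$. By Jensen's inequality, this has probability at least $\exp(-\sum_{i<n}\tau_i/\tau_j)$.

So if $\sum_{i<n}\tau_i\le\tau_j$, then $\varphi(n;0)\ge(1-\eta)/(4e)-\eta>1/20$. Since $\lambda_n\ge2\lambda p_0\varphi(n;0)$, this implies
$$\tau_n\le c_0:=10e^{2\lambda}/\lambda .$$
If $\tau_j>Cc_0$, induction on $n$ would give $\tau_n\le c_0$ for all $n\le j$, a contradiction. Hence $\tau_n\le Cc_0$ for all $n\le k$.

Since $c_0>1$, equation (4) gives $p_n\ge e^{-2\lambda}(C^2c_0)^{-C}$ for $n\le k+1$. Now apply (14). ∎

## 8 Global stability

The policies of Section 9 act like random routing unless some probe has an unusually high occupancy. We show that this property alone gives global attraction, at every load.

**Lemma 8.1.** *There is $L_0=L_0(d,\lambda)$ with the following property. Let $C\ge L\ge L_0$, and suppose that a policy chooses a uniformly random probe whenever all probes have occupancy below $L$. Then, for every phase-type $G$, equation (3) has a unique fixed point, and all solutions converge to it.*

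**Proof.** A fixed point exists, by Brouwer's theorem applied to (4). Every $\omega$-limit point of a solution lies on a solution that stays in the simplex for all $t\in\mathbb R$. It is therefore enough to show that there is only one such solution.

Let $x$ be one, with occupancy distribution $p(t)$. Take a Poisson process of candidate jobs on $\mathbb R$ with rate $d\lambda$. Each candidate has an independent service path with duration distributed as $G$, and an independent uniform mark in $[0,1]$. A candidate that arrives at time $r$ and finds occupancy $n$ is admitted if its mark is at most $\varphi_n(p(r))$. A server driven in this way, and started at time $-T$ with law $x(-T)$, has law $x(t)$ at every later time $t$.

Put $t_0=t$. Let $t_{i+1}$ be the latest arrival time before $t_i$ of a candidate whose service interval covers $t_i$. Stop at $t_Z$, when no such candidate exists, and call these $Z$ candidates the *ancestors*. The candidates arriving before $t_i$ are independent of the exploration so far. Each step is thus the last with probability $e^{-d\lambda}$, and
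$$\mathbb P(Z\ge k)=(1-e^{-d\lambda})^k .$$

Every candidate that covers some $t_i$ is an ancestor, because it also covers the first of these times after its arrival. As $T\to\infty$, the initial jobs leave before $t_Z$ with probability tending to one. Hence $x(t)$ is the law of the state obtained by offering only the ancestors to an empty server. All occupancies in this construction are at most $Z$. In particular,
$$\sum_{n\ge L}p_n(t)\le\eta:=\mathbb E[Z;\,Z\ge L].$$

For two such solutions, define
$$\ell=\sup_t\|p(t)-\tilde p(t)\|_1,\qquad \ell'=\sup_t\sum_{n\ge L}|p_n(t)-\tilde p_n(t)| .$$
For every $n$, we have $|\varphi_n(p)-\varphi_n(\tilde p)|\le d\ell$. For $n<L$, the function $\varphi(n;\cdot)-1/d$ vanishes unless some argument is at least $L$. In that range we therefore have
$$|\varphi_n(p)-\varphi_n(\tilde p)|\le d^2(\ell'+\eta\ell).$$

Use the same ancestors and marks for both solutions, and consider the first ancestor on which the two decisions differ. Given $Z$, such an ancestor exists with probability at most $Zd\ell$. If $Z<L$, this probability is at most $Zd^2(\ell'+\eta\ell)$, and neither occupancy reaches $L$. It follows that
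$$\ell'\le2d\eta\ell,\qquad \ell\le2d\eta\ell+2d^2\,\mathbb E[Z]\,(\ell'+\eta\ell).$$
The law of $Z$ depends only on $d\lambda$, and $\eta\to0$ as $L\to\infty$. So $\ell=0$ for large $L$. The two constructions then coincide, and $x=\tilde x$. ∎

## 9 Construction of a strongly insensitive policy

**Proof of Theorem 4.3.** We prescribe a fixed point and a symmetric matrix $H$, and then find a policy that realizes them.

Let $L$ be a large integer depending only on $d$ and $\lambda$, and let $C\ge C_0:=L+L^2$. Call an occupancy *low* if it is below $L$, and *high* otherwise. The constants in $O(\cdot)$ depend only on $d$ and $\lambda$, and not on $L$ or $C$.

*Step 1: the fixed point.* Put $a_0=\dots=a_L=1$ and $\sigma_n=a_0\cdots a_n$, and define
$$a_{n+1}=\max\Big\{a_n-L^{-2},\ \tfrac12a_n\sigma_n^{d-2}\Big\},\qquad n\ge L .$$
The sequence falls linearly until it equals $L^{-2}$ at $n_0=L+L^2-1$. For $n\ge n_0$, the second expression gives the maximum.

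For $\gamma\in[0,2/d]$, put $\varphi_n=\gamma a_n$ for $n<C$ and $\varphi_C=0$. Define the distribution $p$ by $(n+1)p_{n+1}=d\lambda\varphi_np_n$. It is stochastically dominated by the Poisson law of mean $2\lambda$. Hence $\sum_n\sqrt{R_n}=O(1)$, and $h:=R_L\le L^{-2}$ for large $L$.

Choose $\gamma$ so that
$$d\sum_np_n\varphi_n=1-p_C^d.\tag{15}$$
This is possible by continuity, since the left side is smaller at $\gamma=0$ and larger at $\gamma=2/d$. Equation (15) forces $d\gamma=1+O(h)$.

Take $L\ge4\lambda$. For $L\le n<C$ we then have $p_{n+1}\le a_np_n/2$, and so
$$R_{n+1}\le a_np_n\le h\sigma_n.\tag{16}$$
Put $k_n=R_n^{d-2}/\varphi_n$ for $L<n<C$, and $k_L=k_C=0$. By (16) and the definition of $a_{n+1}$,
$$\varphi_nk_{n+1}\le2h,\qquad k_{n+1}R_{n+1}\le2hp_n/\gamma\qquad(L\le n<C).\tag{17}$$

*Step 2: the symmetric matrix.* Put $w_n=p_n\varphi_n$ and $w=\sum_{n<L}w_n=\gamma(1-h)$. Let
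$$g(m)=\frac{1-\varphi_m-p_C^{d-1}\mathbf 1_{\{m=C\}}}{d-1},\qquad\delta_m=g(m+1)-g(m).$$
Then $\delta_m=0$ for $m<L$, and $\delta_m=O(L^{-2})$ for $L\le m<C$. Define
$$\varepsilon_m=\frac{\delta_m-w_{m-1}k_m-w_{m+1}k_{m+1}}{w}\quad(L\le m<C),\qquad\varepsilon_*=-\frac1w\sum_{m=L}^{C-1}w_m\varepsilon_m .$$
By (17) and the definition of $k_n$, all these numbers are $O(L^{-2})$.

Let $H$ be the symmetric matrix on $\{0,\dots,C-1\}^2$ whose entries for $n\le m$ are
$$H(n,m)=\begin{cases}\varepsilon_*&\text{if $n$ and $m$ are low},\\ \varepsilon_m&\text{if $n$ is low and $m$ is high},\\ k_m&\text{if $n$ is high and $m=n+1$},\\ 0&\text{otherwise}.\end{cases}$$
By construction, $\sum_nw_nH(n,m)=\delta_m$ for every $m<C$.

Let $\kappa(n,\cdot)$ be the function with increments $H(n,\cdot)$ and with $\mathbb E\,\kappa(n,M)=1$. It is the same function for all low $n$. Moreover,
$$\sum_{n<C}w_n\kappa(n,m)=g(m),\qquad0\le m\le C.\tag{18}$$
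Indeed, the two sides have the same increments, and by (15) they have the same mean under $p$.

For $L\le n<C$, the explicit form is
$$\kappa(n,m)=1+\varepsilon_n\big(m\wedge L-\mathbb E[M\wedge L]\big)+k_n\big(\mathbf 1_{\{m\ge n\}}-R_n\big)+k_{n+1}\big(\mathbf 1_{\{m\ge n+2\}}-R_{n+2}\big).\tag{19}$$

*Step 3: the policy.* Given numbers $t(n,m)\in[0,1]$, route a job as follows.

1. If all probes are high, apply SQ($d$).
2. Otherwise choose a low probe uniformly, and call it the default. Choose an ordered pair $(i,j)$ of distinct probes uniformly from the other $d-1$.
3. If $L\le n_i<C$, send the job to probe $i$ with probability $t(n_i,n_j)$. In all remaining cases send it to the default.

This uses $d\ge3$. A job is blocked only if all probes are full, and the hypothesis of Lemma 8.1 holds.

Let $\hat F$ and $\hat\varphi_n$ denote the quantities of Section 3 for this policy, evaluated at $p$. We shall choose $t$ so that $\hat F(n,m)=\varphi_n\kappa(n,m)$ for all $n<C$ and all $m$.

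For $L\le n<C$, we have
$$\hat F(n,m)=S(n,m)+\big(T\,t(n,\cdot)\big)(m).$$
The term $S$ comes from rule 1 and satisfies $0\le S(n,m)\le R_n^{d-2}\mathbf 1_{\{m\ge n\}}$. The linear operator $T$ comes from rule 3 with $i=1$. Separating the case $j=2$ from the cases $j\ge3$ gives
$$(Tf)(m)=\chi(m)f(m)+\sum_{l}p_l\,\omega(m,l)f(l),\qquad0\le\omega\le d .$$
Here $\chi$ and $\omega$ depend only on $h$ and on whether their arguments are low or high. Up to $O(h)$, $\chi(m)$ equals $(d-1)^{-2}$ for low $m$ and $((d-1)(d-2))^{-1}$ for high $m$. Also,
$$T\mathbf 1=\frac{1+O(h)}{d-1}.$$

Multiply $(Tf)(m)$ by $p_m$, and sum separately over low and high $m$. This gives a $2\times2$ linear system for $\sum_{l<L}p_lf(l)$ and $\sum_{l\ge L}p_lf(l)$. Its entries are bounded, its diagonal entries are bounded away from zero, and one off-diagonal entry is $O(h)$. So its inverse is bounded for large $L$. It follows that $T$ is invertible and that
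$$(T^{-1}f)(m)=\frac{f(m)}{\chi(m)}+O\big(\mathbb E|f(M)|\big).\tag{20}$$

Define
$$t(n,\cdot)=T^{-1}\big(\varphi_n\kappa(n,\cdot)-S(n,\cdot)\big),\qquad L\le n<C .$$
We must check that these numbers are probabilities. By (17) and (19),
$$\varphi_n\kappa(n,m)-S(n,m)=\varphi_n\big(1+O(1/L)\big)+e_n(m),$$
where
$$e_n(m)=\mathbf 1_{\{n>L\}}\Big(R_n^{d-2}\mathbf 1_{\{m\ge n\}}-S(n,m)\Big)+\varphi_nk_{n+1}\mathbf 1_{\{m\ge n+2\}} .$$
For $n=L$, we have absorbed $S(L,m)\le h=O(h\varphi_L)$ into the error term. By (17),
$$0\le e_n\le3h,\qquad\mathbb E\,e_n(M)\le\varphi_n\big(k_nR_n+k_{n+1}R_{n+2}\big)=O(h\varphi_n).$$
Now (20) and the formula for $T\mathbf 1$ give
$$t(n,m)=\big(d-1+O(1/L)\big)\varphi_n+\frac{e_n(m)}{\chi(m)} .$$
For large $L$, this is nonnegative and at most $(d-1)/d+O(1/L)<1$.

*Step 4: the low occupancies.* We now have $\hat F(n,m)=\varphi_n\kappa(n,m)$ and $\hat\varphi_n=\varphi_n$ for $L\le n<C$. Also $\hat F(C,\cdot)=0$.

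A low probe receives a job only as the default, and the exact occupancy of the default is never consulted. So $\hat F(n,\cdot)$ is the same for all low $n$. The policy admits a job with probability $1-p_C^d$, so (15) gives $\hat\varphi_n=\gamma$ for low $n$.

Identity (1) now reads $\sum_np_n\hat F(n,m)=g(m)$. Comparing with (18) shows that $\hat F(n,m)=\varphi_n\kappa(n,m)$ for low $n$ as well. Thus $p$ solves (4) for this policy, and its matrix is the symmetric matrix $H$ of Step 2.

*Step 5: insensitivity and blocking.* By (17), the left side of (5) is at most
$$O(L^{-2})\Big(\sum_n\sqrt{R_n}\Big)^2+2(d-1)\sum_{n=L+1}^{C-1}k_nR_n=O(L^{-2}).$$
Fix $L$ large enough for all the estimates above and for Lemma 8.1. By Theorem 4.1(b), the policy is regular and strongly insensitive. The proof of that theorem also shows that $\mathcal J$ is Hurwitz. The fixed point is therefore globally asymptotically stable for every phase-type $G$.

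Finally, let $z_n=\log(1/\sigma_n)$. For $n\ge n_0$, the definition of $a_{n+1}$ gives
$$z_{n+1}=dz_n-z_{n-1}+\log2 .$$
Since $d=\beta_d+1/\beta_d$, it follows that
$$z_{n+1}-z_n/\beta_d\ \ge\ \beta_d\,(z_n-z_{n-1}/\beta_d).$$
The right side is positive at $n=n_0$. Hence $z_n\ge c_1\beta_d^{\,n}$ for $n\ge n_0$, where $c_1>0$ depends only on $d$ and $\lambda$. By (16),
$$B=p_C^d\le\sigma_{C-1}^d\le\exp\big(-dc_1\beta_d^{\,C-1}\big).\qquad∎$$

## 10 Concluding remarks

The insensitivity proved in [15] does not extend to the joint law of the occupancies under SQ($d$). Among regular $d$-probe policies, insensitivity of that law lowers the base of the doubly exponential decay from $d$ to $\beta_d$. The lower bound uses only mixtures of two exponentials, so it also applies to any definition of strong insensitivity with a larger class of service times. Corollary 4.1 concerns all $N$ servers together, and does not decide the global stability conjecture made for SQ($d$) in [15].

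Several questions remain. We have assumed regularity when $\lambda\ge1/(2d)$, and the construction is proved only for phase-type service times. For $d=2$, the constant in front of $C\log C$ is located only between $1$ and $4$. It would also be of interest to know how much further the base falls if the $1/N$ correction to the blocking probability must be insensitive as well.
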